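# On the Welfare of Fair and Efficient Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under additive utilities, indivisible goods can always be allocated so that the outcome is envy-free up to one good (EF1) and Pareto optimal (PO). We ask how much welfare these two properties cost together when the utilities of the $n$ agents are normalized. The two standard methods, maximum Nash welfare (MNW) and linear markets, can lose a factor of $\Omega(n)$ in utilitarian welfare even if each agent uses only three positive values. Using a market with compressed bids, we show that if each agent uses a bounded number of distinct values, the price of EF1 and PO is $\Theta(\sqrt n)$, the same as the price of EF1 alone. For these instances we also determine the price for every $p$-mean welfare with $p\le 1$. For arbitrary values, the same upper bounds hold with $(1+\epsilon)$-PO in place of PO, up to a factor depending on $\epsilon$ and logarithmically on the spread of the values, and every agent additionally receives $\epsilon/4$ of her maximin share. Finally, for integer utilities summing to $T$, we prove that an additive welfarist rule guaranteeing EF1 has price $\Theta(\sqrt T)$ if its function is finite at zero, which is optimal, and price $\Theta(T)$ otherwise.

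## 1 Introduction

A good allocation of indivisible goods should be both fair and efficient. The usual fairness benchmark is *envy-freeness up to one good (EF1)* [Lipton et al., 2004; Budish, 2011], and the usual efficiency benchmark is *Pareto optimality (PO)*. For additive utilities, there are two standard ways to obtain both. One is to choose a *maximum Nash welfare (MNW)* allocation [Caragiannis et al., 2019]. The other is to compute a suitable equilibrium of a linear market, which yields an allocation that is EF1 and *fractionally Pareto optimal (fPO)* [Barman et al., 2018; Garg and Murhekar, 2022].

How much welfare do such allocations give up? PO alone says little about this, so the loss is measured by the *price of fairness*: the worst-case ratio between the optimal welfare and the best welfare of an allocation with the desired properties [Bertsimas et al., 2011; Caragiannis et al., 2012]. For $n$ agents with normalized utilities, the utilitarian price of EF1 is $\Theta(\sqrt n)$ [Bei et al., 2021; Barman et al., 2020] and its egalitarian price is $\Theta(n)$ [Celine et al., 2023]. However, the allocations behind these upper bounds need not be PO. MNW is PO but performs much worse: its utilitarian price is $\Theta(n)$ [Bei et al., 2021], and its egalitarian price is unbounded for $n\ge3$ [Celine et al., 2023].

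Replacing MNW is not easy. For real-valued utilities, it is the only welfarist rule that guarantees EF1 [Suksompong, 2023; Yuen and Suksompong, 2023], and the same is true for much weaker fairness notions [Celine, Suksompong, and Teh, 2026]. For integer utilities, other additive welfarist rules guarantee EF1, including the *maximum harmonic welfare (MHW)* rule [Montanari et al., 2025] and a continuum of rules identified by Celine, Suksompong, and Yuen [2026]. The latter authors exhibited an instance in which MHW has far higher welfare than MNW, and asked how these rules compare in terms of their prices. As the next example shows, all of these rules share a weakness with the market approach.

**Example 1.1.** Let $n\ge3$, $x=3n$, $T=nx$, and $s=\lfloor (n-1)/2\rfloor$. The agents form $s$ pairs $(a_\ell,b_\ell)$, with one or two agents left over. Each leftover agent has utility $T$ for a good of her own; let $z$ be the good of the first leftover agent. For each pair, there are two goods $g_\ell$ and $h_\ell$ with the following utilities.

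- Agent $a_\ell$ values $g_\ell$ at $T-x$ and $h_\ell$ at $x$.
- Agent $b_\ell$ values $g_\ell$ at $x$, $h_\ell$ at $1$, and $z$ at $T-x-1$.

All other utilities are zero. Giving $g_\ell$ to $a_\ell$, $h_\ell$ to $b_\ell$, and each leftover agent her own good is EF1 and PO, and the utilities sum to at least $nT/2$. In contrast, the utilities sum to at most $5T$ in every EF1 and fPO allocation. The same holds for every allocation chosen by an additive welfarist rule that guarantees EF1 for integer utilities (Proposition 5.3).

Is a linear loss sometimes unavoidable once PO is added to EF1, or is it an artifact of the known methods? In this paper, we show that it is an artifact for a broad class of instances, by means of a different construction of EF1 and PO allocations.

### 1.1 Our Results

We assume additive utilities throughout. An instance is *$k$-level* if each agent assigns at most $k$ distinct positive values to the goods. The values are arbitrary and may differ between agents. This class includes ratings on a fixed scale, as well as the identical-good, binary, and two-value instances studied by Celine, Suksompong, and Yuen [2026]. Example 1.1 is $3$-level. Our model is described in Section 2.

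Our main result, proved in Section 3, is that for every allocation $\mathcal X$ of a $k$-level instance, there is an EF1 and PO allocation $\mathcal A$ with
$$\sum_{i:\,u_i(X_i)>0}\frac{u_i(X_i)}{u_i(A_i)}\le(4k+1)n .$$
Thus, however unfair $\mathcal X$ is, the average agent gives up only a factor of $O(k)$. For normalized instances and constant $k$, this yields the optimal price for every $p$-mean welfare with $p\le1$. The price is $\Theta(n^{1/(1+p)})$ for $p\in(0,1]$ and $\Theta(n)$ for $p<0$, while for $p=0$ it equals $1$ because of MNW. The lower bounds hold for EF1 alone, already when $k=2$. Hence, on these instances, requiring PO in addition to EF1 is asymptotically free.

The proof uses a market in which bids are not proportional to values. An agent bids proportionally up to her utility in $\mathcal X$. Beyond that point, her bid increases by at most a constant from one value to the next. These increments are large enough to certify PO, because the rest of her bundle is too cheap to pay for an upgrade. They are also small enough that she cannot drive prices far above what $\mathcal X$ would cost.

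In Section 4, we consider arbitrary values. Let $R$ be the largest ratio between two positive values of the same agent. For every $\epsilon\in(0,1]$, we obtain the same bounds with $k$ replaced by $O((1+\log R)/\epsilon)$. The allocation is exactly EF1, but it is PO only up to a factor of $1+\epsilon$. We can simultaneously give every agent $\epsilon/4$ of her *maximin share (MMS)*, independently of $n$ and $R$. For comparison, MNW guarantees only a $\Theta(1/\sqrt n)$ fraction of the MMS [Caragiannis et al., 2019]. Without an efficiency requirement, EF1 is known to be compatible with a constant fraction [Akrami and Rathi, 2025].

In Section 5, we answer the question of Celine, Suksompong, and Yuen for utilitarian welfare. Suppose that each agent distributes $T$ points among the goods, as on the website Spliddit [Goldman and Procaccia, 2014], and that all agents can receive positive utility. An additive welfarist rule that guarantees EF1 has price $\Theta(\sqrt T)$ if its function is finite at zero, and price $\Theta(T)$ otherwise. In particular, MHW improves quadratically on MNW, and no EF1 rule has a better dependence on $T$.

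The bounds in terms of $n$ are summarized in Table 1. We do not determine whether the utilitarian price of EF1 and *exact* PO is $O(\sqrt n)$ when $k$ is unbounded. Our results are existential, and we make no claim about running time.

| Property | Instances | Utilitarian | $p\in(0,1)$ | $p\in[-\infty,0)$ |
|---|---|---|---|---|
| EF1 (Prop. 3.10) | $2$-level | $\Omega(\sqrt n)$ | $\Omega(n^{1/(1+p)})$ | $\Omega(n)$ |
| EF1, PO (Th. 3.2) | $k$-level | $O(\sqrt{kn})$ | $O((kn)^{1/(1+p)})$ | $O(kn)$ |
| EF1, $(1+\epsilon)$-PO, $\frac\epsilon4$-MMS (Th. 4.1) | all | $O(\sqrt{\kappa n})$ | $O((\kappa n)^{1/(1+p)})$ | $O(\kappa n)$ |
| EF1, fPO (Prop. 5.3) | $3$-level | $\Omega(n)$ | | |
| EF1 additive welfarist rules (Prop. 5.3) | $3$-level | $\Omega(n)$ | | |

*Table 1: Prices of fairness on normalized instances, where $\kappa=32(1+\log R)/\epsilon$. In the first row, the utilitarian and egalitarian bounds were known [Bei et al., 2021; Celine et al., 2023].*

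## 2 Preliminaries

An *instance* consists of a set $N=\{1,\dots,n\}$ of $n\ge2$ agents, a finite set $M$ of goods, and an additive utility function $u_i:2^M\to\mathbb R_{\ge0}$ with $u_i(M)>0$ for each agent $i$. We call $u_i(g)=u_i(\{g\})$ a *value* of agent $i$. An *allocation* $\mathcal A=(A_1,\dots,A_n)$ is an ordered partition of $M$. An instance is

- *$k$-level* if each agent has at most $k$ distinct positive values;
- *normalized with total $T$* if $u_i(M)=T$ for all $i$;
- *integer-valued* if all values are integers;
- *positive-admitting* if some allocation gives every agent positive utility.

The *spread* of an instance is the largest ratio between two positive values of the same agent. The *maximin share* $\mathrm{MMS}_i$ is the maximum of $\min_j u_i(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $M$. An allocation $\mathcal A$ is

- *EF1* if for all $i,j$ with $A_j\ne\varnothing$, some $g\in A_j$ satisfies $u_i(A_i)\ge u_i(A_j\setminus\{g\})$;
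- *$\alpha$-MMS* if $u_i(A_i)\ge\alpha\cdot\mathrm{MMS}_i$ for all $i$;
- *$(1+\epsilon)$-PO* if no allocation $\mathcal B$ satisfies $u_i(B_i)\ge(1+\epsilon)u_i(A_i)$ for all $i$ with at least one strict inequality, and *PO* if this holds for $\epsilon=0$;
- *fPO* if it remains PO when $\mathcal B$ may divide goods fractionally.

For $p\le1$ with $p\neq0$, the *$p$-mean welfare* is $W_p(\mathcal A)=\big(\frac1n\sum_iu_i(A_i)^p\big)^{1/p}$. It is zero if $p<0$ and some agent has zero utility. The case $p=1$ corresponds to *utilitarian* welfare, and $W_{-\infty}(\mathcal A)=\min_iu_i(A_i)$ is the *egalitarian* welfare. The welfare $W_0$ is the geometric mean, which MNW maximizes.

The *$p$-mean price* of a property on a class of normalized instances is the supremum, over the class, of the maximum $W_p$ among all allocations divided by the maximum $W_p$ among allocations with the property. Here, $0/0=1$. Constants in asymptotic bounds may depend on $p$.

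We compare an allocation $\mathcal A$ with a benchmark allocation $\mathcal X$ through
$$D(\mathcal X,\mathcal A)=\sum_{i:\,u_i(X_i)>0}\frac{u_i(X_i)}{u_i(A_i)},$$
which is infinite if a denominator vanishes. We write $y^+=\max\{y,0\}$, and $\log$ denotes the natural logarithm.

## 3 Instances with Few Values

We begin by stating our main result and its consequences for the price of fairness.

**Theorem 3.1.** *For every $k$-level instance and every allocation $\mathcal X$, there exists an EF1 and PO allocation $\mathcal A$ such that $D(\mathcal X,\mathcal A)\le(4k+1)n$.*

**Theorem 3.2.** *On normalized $k$-level instances with $n$ agents, the $p$-mean price of EF1 and PO is at most*

*(a) $((4k+1)n)^{1/(1+p)}$ for $p\in(0,1]$;*

*(b) $(4k+1)n$ for $p\in[-\infty,0)$.*

*For every fixed $k\ge2$ and $p$, these bounds are tight up to a constant factor.*

For divisible goods, the MNW allocation satisfies $D(\mathcal X,\mathcal A)\le n$ for every $\mathcal X$. This is the proportional fairness inequality underlying the $O(\sqrt n)$ bound of Bertsimas et al. [2011]. Theorem 3.1 recovers it for indivisible goods up to a factor of $4k+1$, with the difference that $\mathcal A$ depends on $\mathcal X$.

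We prove the two theorems via a series of lemmas.

### 3.1 Equilibria

The following notion extends the price-EF1 equilibria of Barman et al. [2018], which correspond to the bids $\beta_i(\lambda,v)=\lambda v$.

**Definition 3.3.** A *bidding scheme* with parameter $L>1$ consists of continuous functions $\beta_i:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ for $i\in N$ that are non-decreasing in each argument and satisfy
$$\min\{\lambda v,L\}\le\beta_i(\lambda,v)\le\lambda v. \tag{1}$$
Let $\Lambda>0$. Given *rates* $\lambda_1,\dots,\lambda_n\in(0,\Lambda]$, the *price* of a good $g$ is $\pi(g)=\max_i\beta_i(\lambda_i,u_i(g))$, and $\pi(S)=\sum_{g\in S}\pi(g)$. For a nonempty bundle $A_i$, let $g_i^*$ be a good in $A_i$ that agent $i$ values most. The rates and the allocation $\mathcal A$ form a *$\Lambda$-equilibrium* if every agent $i$ satisfies

- (E1) $\pi(g)=\beta_i(\lambda_i,u_i(g))$ for all $g\in A_i$;
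- (E2) $\pi(A_i\setminus\{g_i^*\})\le1$ if $A_i\ne\varnothing$;
- (E3) $\pi(A_i)\ge1$ or $\lambda_i=\Lambda$.

We obtain an equilibrium as a limit of ascending auctions, in the spirit of Kelso and Crawford [1982].

**Lemma 3.4.** *For every bidding scheme and every $\Lambda>0$, a $\Lambda$-equilibrium exists.*

*Proof.* Write $b_i(g,\lambda)=\beta_i(\lambda^+,u_i(g))$. Let $\delta=\Lambda/h$ for a positive integer $h$. Start with an arbitrary allocation and all rates equal to zero. At any time, the *standing bid* of a good $g$ held by agent $j$ is $b_j(g,\lambda_j)$. The *spending* of an agent is the sum of the standing bids of her goods. As long as some agent $i$ has spending below $1$ and $\lambda_i<\Lambda$, perform the following step.

- If $b_i(g,\lambda_i)$ exceeds the standing bid of some good $g$, move one such good to agent $i$.
- Otherwise, increase $\lambda_i$ by $\delta$.

Rates and standing bids never decrease and take finitely many values. Each step strictly increases one of them, so the process terminates. It maintains two invariants.

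First, the standing bid of each good $g$ is at least $b_i(g,\lambda_i-\delta)$ for every $i$. This holds initially, and an agent increases her rate only when none of her bids exceeds the corresponding standing bid.

Second, every nonempty bundle $A_i$ contains a good $g$ such that $\sum_{g'\in A_i\setminus\{g\}}b_i(g',\lambda_i-\delta)\le1$. This also holds initially. When agent $i$ takes a good, we let $g$ be that good, since her spending was below $1$. When she increases her rate, any $g$ works for the same reason. When she loses a good, we keep $g$ if she still holds it and choose any remaining good otherwise.

Now let $h\to\infty$. Pass to a subsequence along which the final allocation and the goods in the second invariant are constant and the final rates converge. By continuity, the first invariant gives (E1) in the limit, and the termination condition gives (E3). The second invariant gives $\pi(A_i\setminus\{g\})\le1$ for some $g\in A_i$. This implies (E2), because $g_i^*$ has the highest price in $A_i$. Finally, each limiting rate is positive, since $\lambda_i=0$ would give $\pi(A_i)=0$, contradicting (E3). ∎

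**Lemma 3.5.** *Suppose that $\Lambda v>L$ for every positive value $v$. Then every $\Lambda$-equilibrium has the following properties.*

*(i) If $\pi(g)<L$, then $\lambda_iu_i(g)\le\pi(g)$ for all $i$, with equality if $g\in A_i$.*

*(ii) If $u_i(A_i)>0$, then $\lambda_iu_i(A_i)\ge1$.*

*(iii) If $u_i(A_i)=0$, then $\pi(A_i)=0$, $\lambda_i=\Lambda$, and $u_i(g)=0$ whenever $\pi(g)<L$.*

*(iv) The allocation $\mathcal A$ is EF1.*

*Proof.* If $\pi(g)<L$, then (1) gives $\min\{\lambda_iu_i(g),L\}\le\pi(g)<L$, so $\lambda_iu_i(g)\le\pi(g)$. For $g\in A_i$, the reverse inequality follows from (E1) and (1). This proves (i).

By (E1) and (1), we have $\pi(A_i)\le\lambda_iu_i(A_i)$. Together with (E3) and the choice of $\Lambda$, this gives (ii) and the first two claims of (iii). The last claim of (iii) then follows from (i) and the choice of $\Lambda$.

For (iv), let $A_j\neq\varnothing$. By (E2), every good in $A_j\setminus\{g_j^*\}$ has price at most $1<L$. Hence $\lambda_iu_i(A_j\setminus\{g^*_j\})\le1$ for all $i$ by (i) and (E2). If $u_i(A_i)>0$, the EF1 condition follows from (ii). Otherwise, $u_i(A_j\setminus\{g_j^*\})=0$ by (iii). ∎

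### 3.2 Compressed Bids

Lemma 3.5 shows that EF1 does not depend on how the agents bid above $L$. We use this freedom to protect the benchmark while retaining PO. The construction is slightly more general than Theorem 3.1 requires, as we shall use it again in Section 4.

Fix an allocation $\mathcal X$ and let $t_i=u_i(X_i)$. For each agent $i$, fix a set $Z_i$ of at most $k$ positive numbers, called *marks*, whose largest element is at least $\max_gu_i(g)$. List the marks of agent $i$ as $z_1<\dots<z_r$, and put $z_{r+1}=\infty$. For $L\ge2k$, define the *compressed bids* $\beta_i$ by
$$\gamma_i(\lambda,v)=\sum_{\ell=1}^r\min\Big\{\lambda\big(\min\{v,z_{\ell+1}\}-z_\ell\big)^+,\ 2\Big\},$$
$$\beta_i(\lambda,v)=\min\big\{\lambda v,\ \lambda t_i+L+\gamma_i(\lambda,v)\big\}.$$
As $v$ grows, $\gamma_i$ rises with slope $\lambda$ after each mark until it has risen by $2$, and then stays flat until the next mark.

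**Lemma 3.6.** *The compressed bids form a bidding scheme with parameter $L$. Moreover, the following hold for all $i\in N$ and $\lambda\ge0$.*

*(i) $\beta_i(\lambda,v)=\lambda v$ for $v\le t_i$, and $\beta_i(\lambda,v)\le\lambda t_i+L+2k$ for all $v$.*

*(ii) $\beta_i(\lambda,z+d)\ge\beta_i(\lambda,z)+\min\{\lambda d,2\}$ for all $z\in Z_i$ and $d\ge0$.*

*(iii) $\beta_i(\lambda,v+w)\le\beta_i(\lambda,v)+\beta_i(\lambda,w)$ for all $v,w\ge0$.*

*Proof.* Continuity, monotonicity, (1), and (i) follow from the definition and the bounds $0\le\gamma_i\le2k$.

For (ii), by monotonicity it suffices to consider $\lambda d\le2$. The marks cut $[z,z+d]$ into pieces, each of which starts at a mark and has length at most $d$. Increasing $v$ from $z$ to $z+d$ raises the summand of each piece from zero to exactly $\lambda$ times its length, and leaves the other summands unchanged. Thus $\gamma_i$ increases by $\lambda d$. Both terms in the definition of $\beta_i$ therefore increase by $\lambda d$.

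For (iii), the summands of $\gamma_i(\lambda,\cdot)$ are $\lambda$-Lipschitz and vary on intervals with disjoint interiors. Hence $\beta_i(\lambda,\cdot)$ is $\lambda$-Lipschitz, which proves the claim if $\beta_i(\lambda,v)=\lambda v$ or $\beta_i(\lambda,w)=\lambda w$. Otherwise, both bids are at least $\lambda t_i+L$. Their sum is then at least $\lambda t_i+L+2k$, which is at least $\beta_i(\lambda,v+w)$ by (i). ∎

Given an equilibrium, define the additive utility function $\hat u_i$ as follows. If $u_i(A_i)=0$, let $\hat u_i=u_i$. Otherwise, round the value of the single good $g_i^*$ up to the smallest mark in $Z_i$ that is at least $u_i(g_i^*)$, and leave all other values unchanged.

**Lemma 3.7.** *Suppose that $\Lambda v>(L+2k)n$ for every positive value $v$. The allocation $\mathcal A$ of any $\Lambda$-equilibrium of the compressed bids is EF1 with respect to $(u_i)$, is PO with respect to $(\hat u_i)$, and satisfies $D(\mathcal X,\mathcal A)\le(L+2k+1)n$.*

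*Proof.* EF1 follows from Lemma 3.5. By Lemma 3.6(iii), every agent $i$ and every $S\subseteq M$ satisfy
$$\pi(S)\ge\sum_{g\in S}\beta_i(\lambda_i,u_i(g))\ge\beta_i(\lambda_i,u_i(S)). \tag{2}$$
For an agent with $u_i(A_i)>0$, write $z=\hat u_i(g_i^*)\in Z_i$ and $d=u_i(A_i\setminus\{g_i^*\})$. By (E2) and Lemma 3.5(i), we have $\pi(A_i\setminus\{g_i^*\})=\lambda_id\le1$. Hence
$$\pi(A_i)=\pi(g_i^*)+\lambda_id\le\beta_i(\lambda_i,z)+\lambda_id. \tag{3}$$

We first prove PO. We claim that $\hat u_i(S)\ge\hat u_i(A_i)$ implies $\pi(S)\ge\pi(A_i)$, and that the second inequality is strict whenever the first one is. There are three cases.

*Case 1: $u_i(A_i)=0$.* Then $\pi(A_i)=0$. If $u_i(S)>0$, then $\pi(S)>0$ by (1) and (2).

*Case 2: $u_i(A_i)>0$ and $g_i^*\in S$.* Let $d'=u_i(S\setminus\{g_i^*\})$, so that $d'\ge d$. By (1) and (2),
$$\pi(S)\ge\pi(g_i^*)+\min\{\lambda_id',L\}.$$
Since $\lambda_id\le1<L$, the right-hand side is at least $\pi(A_i)$ by (3), and it is strictly larger if $d'>d$.

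*Case 3: $u_i(A_i)>0$ and $g_i^*\notin S$.* Then $u_i(S)=\hat u_i(S)=z+d'$ for some $d'\ge d$. By (2) and Lemma 3.6(ii),
$$\pi(S)\ge\beta_i(\lambda_i,z)+\min\{\lambda_id',2\}.$$
Since $\lambda_id\le1<2$, the right-hand side is at least $\pi(A_i)$ by (3), and it is strictly larger if $d'>d$.

This proves the claim. An allocation $\mathcal B$ that Pareto dominates $\mathcal A$ with respect to $(\hat u_i)$ would therefore satisfy $\sum_i\pi(B_i)>\sum_i\pi(A_i)$. This is impossible, as both sums equal $\pi(M)$.

Next, we bound $D(\mathcal X,\mathcal A)$. Every $g\in X_i$ has $u_i(g)\le t_i$, so Lemma 3.6(i) gives
$$\pi(X_i)\ge\lambda_it_i .$$
On the other hand, if $u_i(A_i)>0$, then (3) and parts (ii) and (i) of Lemma 3.6 give
$$\pi(A_i)\le\beta_i(\lambda_i,z+d)\le\lambda_it_i+L+2k.$$
We also have $\pi(A_i)\le\lambda_iu_i(A_i)$ for every agent. Thus, for all $i$,
$$\pi(A_i)\le\lambda_i\min\{u_i(A_i),t_i\}+L+2k.$$
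Since $\sum_i\pi(X_i)=\sum_i\pi(A_i)$, it follows that
$$\sum_{i\in N}\lambda_i\big(t_i-u_i(A_i)\big)^+\le(L+2k)n. \tag{4}$$

Suppose that $t_i>0$ and $u_i(A_i)=0$. Then $\lambda_i=\Lambda$ by Lemma 3.5(iii), and the $i$-th term alone violates (4). Hence every agent with $t_i>0$ has $u_i(A_i)>0$. For such an agent, Lemma 3.5(ii) gives
$$\frac{t_i}{u_i(A_i)}\le1+\frac{(t_i-u_i(A_i))^+}{u_i(A_i)}\le1+\lambda_i\big(t_i-u_i(A_i)\big)^+.$$
Summing over these agents and applying (4) completes the proof. ∎

We can now prove the main theorem.

*Proof of Theorem 3.1.* Let $Z_i$ be the set of positive values of agent $i$, and let $L=2k$. Then $\hat u_i=u_i$ for all $i$, so the result follows from Lemmas 3.4 and 3.7 with $\Lambda$ sufficiently large. ∎

### 3.3 The Price of Fairness

Theorem 3.1 gives a strong utilitarian guarantee when the optimal welfare is large. When it is small, we use a linear market instead.

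**Lemma 3.8.** *Consider a normalized instance with total $T$. The allocation $\mathcal A$ of any equilibrium of the linear bids $\beta_i(\lambda,v)=\lambda v$ is PO and satisfies $\sum_iu_i(A_i)\ge T$.*

*Proof.* By (E1), $\mathcal A$ maximizes $\sum_i\lambda_iu_i(A_i)$. Since the rates are positive, it is PO. Let $i$ be an agent with the largest rate. For every $j$ and $g\in A_j$, we have $\lambda_ju_j(g)\ge\lambda_iu_i(g)$, and hence $u_j(g)\ge u_i(g)$. Summing over all goods gives $\sum_ju_j(A_j)\ge u_i(M)=T$. ∎

**Lemma 3.9.** *Consider a normalized instance with total $1$, and let $p,\sigma\in(0,1]$. Suppose that $D(\mathcal X,\mathcal A)\le C$ and $\sum_iu_i(A'_i)\ge\sigma$. Then*
$$W_p(\mathcal X)\le\frac{C^{1/(1+p)}}{\sigma}\cdot\max\{W_p(\mathcal A),W_p(\mathcal A')\}.$$

*Proof.* Let $t_i=u_i(X_i)\le1$, and let $Q$ be the larger of $\sum_iu_i(A_i)^p$ and $\sum_iu_i(A_i')^p$. Since $y\mapsto y^p$ is subadditive, $Q\ge\sigma^p$. Summing over the agents with $t_i>0$ and applying Hölder's inequality, we get
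$$\sum_it_i^p\le\sum_it_i^{\frac p{1+p}}=\sum_i\Big(\frac{t_i}{u_i(A_i)}\Big)^{\frac p{1+p}}\big(u_i(A_i)^p\big)^{\frac1{1+p}}\le C^{\frac p{1+p}}Q^{\frac1{1+p}}.$$
Therefore $\big(\sum_it_i^p/Q\big)^{1/p}\le(C/Q)^{1/(1+p)}\le C^{1/(1+p)}/\sigma$. ∎

The matching lower bounds adapt the constructions of Bei et al. [2021] for $p=1$ and of Celine et al. [2023] for $p=-\infty$.

**Proposition 3.10.** *On normalized $2$-level instances with $n\ge3$ agents, the $p$-mean price of EF1 is $\Omega(n^{1/(1+p)})$ for $p\in(0,1]$ and at least $n/2$ for $p\in[-\infty,0)$.*

*Proof.* Let $p\in(0,1]$, $q=\lfloor(n-1)^{1/(1+p)}\rfloor$, and $s=\lfloor(n-1)/q\rfloor$. There are $n-1$ ordinary goods and one further good $z$. Each of $s$ *special* agents has value $1/q$ for each good in her own block of $q$ ordinary goods, where the blocks are disjoint. Every other agent has value $\delta$ for each ordinary good and $1-(n-1)\delta$ for $z$, where $\delta>0$ is small. Giving each special agent her block yields $\sum_iu_i(X_i)^p\ge s$.

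In an EF1 allocation, the special agents hold at most $s$ goods in total. Indeed, if one of them holds two goods, then each of the other $n-s$ agents must hold at least one. The special agents thus contribute at most $sq^{-p}$ to $\sum_iu_i(A_i)^p$. For small $\delta$, the others contribute at most $1+n(n\delta)^p\le2$. The price is therefore at least $(q^{-p}+2/s)^{-1/p}=\Omega(n^{1/(1+p)})$.

Now let $p<0$. There are $2n-2$ ordinary goods and one further good $z$. The value of each ordinary good is $0$ for agent $1$, $\delta$ for agents $2,\dots,n-1$, and $\delta^2$ for agent $n$. Every agent places the rest of her unit total on $z$.

An allocation with positive welfare gives $z$ to agent $1$. If it is EF1, agent $n$ receives at most two goods, since otherwise each of agents $2,\dots,n-1$ would need two goods, for a total of at least $2n-1$ ordinary goods. Its welfare is thus at most $n^{-1/p}\cdot2\delta^2$, where $n^{-1/p}=1$ for $p=-\infty$. On the other hand, we can give $z$ to agent $1$, one ordinary good to each of agents $2,\dots,n-1$, and $n$ ordinary goods to agent $n$. As $\delta\to0$, this allocation has welfare $(1-o(1))\,n^{-1/p}\cdot n\delta^2$. ∎

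*Proof of Theorem 3.2.* Scale the total to $1$. Let $\mathcal X$ maximize $W_p$, and let $\mathcal A$ be given by Theorem 3.1. Every agent has $u_i(A_i)\ge u_i(X_i)/((4k+1)n)$, which proves (b). By Lemmas 3.4, 3.5, and 3.8, there is an EF1 and PO allocation $\mathcal A'$ with $\sum_iu_i(A_i')\ge1$. Lemma 3.9 with $\sigma=1$ then proves (a). Tightness follows from Proposition 3.10. ∎

The same argument determines the $p$-mean price of EF1 alone on *all* normalized instances, a direction suggested by Celine et al. [2023]. If each agent has her largest value as her only mark and $L=2$, then Lemma 3.7 yields an EF1 allocation with $D(\mathcal X,\mathcal A)\le5n$. The bounds of Proposition 3.10 are therefore asymptotically tight for EF1 with no restriction on the values.

## 4 Real-Valued Instances

We now drop the bound on the number of values. EF1 remains exact, while PO holds up to an arbitrarily small error.

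**Theorem 4.1.** *Let $\epsilon\in(0,1]$ and $R\ge1$, and let $\kappa=32(1+\log R)/\epsilon$. For every instance with spread at most $R$ and every allocation $\mathcal X$, the following hold.*

*(a) There is an EF1 allocation $\mathcal A$ with $D(\mathcal X,\mathcal A)\le\kappa n$ that becomes PO after each agent's value for at most one good, which lies in her own bundle, is increased by a factor of at most $1+\epsilon$.*

*(b) There is an EF1, $(1+\epsilon)$-PO, and $(\epsilon/4)$-MMS allocation $\mathcal C$ with $D(\mathcal X,\mathcal C)\le\kappa n$.*

*On normalized instances with spread at most $R$, the $p$-mean price of the three properties in (b) together is at most $2(\kappa n)^{1/(1+p)}$ for $p\in(0,1]$ and at most $\kappa n$ for $p\in[-\infty,0)$.*

In particular, for fixed $\epsilon$ and spread polynomial in $n$, the utilitarian price is $O(\sqrt{n\log n})$. The spread in Example 1.1 is less than $3n^2$.

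To obtain the MMS guarantee, we take away the remaining goods of each agent who holds an expensive good and redistribute them. For this we use the *envy cycle elimination* algorithm of Lipton et al. [2004]. It extends any partial EF1 allocation to a complete EF1 allocation by repeatedly permuting the bundles along envy cycles and adding an unallocated good to a bundle that nobody envies. No agent's utility decreases at any step.

**Lemma 4.2.** *Let $\eta\in(0,1]$. Let $\mathcal A$ be the allocation of a $\Lambda$-equilibrium of a bidding scheme with parameter $L>1/\eta$, where $\Lambda v>L$ for every positive value $v$. Then there is an EF1 and $\frac\eta{1+\eta}$-MMS allocation $\mathcal C$ such that $u_i(C_i)\ge u_i(A_i)/(1+\eta)$ for all $i$.*

*Proof.* Call a good *expensive* if its price exceeds $1/\eta$. By (E2), the only good in $A_i$ that can be expensive is $g_i^*$. Let $B_i=\{g_i^*\}$ if $A_i$ contains an expensive good, and let $B_i=A_i$ otherwise. In the former case, $\lambda_iu_i(g_i^*)>1/\eta$ and $\lambda_iu_i(A_i\setminus\{g_i^*\})\le1$. In both cases, therefore, $u_i(B_i)\ge u_i(A_i)/(1+\eta)$, and $\lambda_iu_i(B_i)\ge1$ whenever $u_i(A_i)>0$. The proof of Lemma 3.5(iv) now shows that the partial allocation $\mathcal B$ is EF1. Extend it to an EF1 allocation $\mathcal C$ by envy cycle elimination.

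It remains to prove the MMS guarantee. Fix an agent $i$, let $y=u_i(C_i)$, and let $H$ be the set of goods that she values at more than $y/\eta$. Every good in $H$ is expensive. Indeed, suppose that $\pi(g)\le1/\eta$. If $u_i(A_i)>0$, then Lemma 3.5(i) gives $u_i(g)\le1/(\eta\lambda_i)\le y/\eta$. If $u_i(A_i)=0$, then Lemma 3.5(iii) gives $u_i(g)=0$.

Each good in $H$ thus forms a singleton bundle in $\mathcal B$. Agent $i$'s utility never exceeds $y$ during the extension, so she envies these bundles throughout, and they remain singletons in $\mathcal C$. Her own bundle is not one of them, so $|H|<n$. By EF1, each of the other $n-|H|$ bundles of $\mathcal C$ is worth at most $y+y/\eta$ to her. Hence
$$u_i(M\setminus H)\le(n-|H|)(1+1/\eta)\,y.$$
In any partition of $M$ into $n$ parts, at least $n-|H|$ parts avoid $H$, and one of these is worth at most $(1+1/\eta)y$ to her. It follows that $\mathrm{MMS}_i\le(1+1/\eta)y$. ∎

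*Proof of Theorem 4.1.* Let $\eta=\epsilon/3$, $k=\lceil\log_{1+\eta}R\rceil+1$, and $L=2k+1/\eta$. Let $Z_i=\{(1+\eta)^jv_i:0\le j<k\}$, where $v_i$ is the smallest positive value of agent $i$. Since $\log(1+\eta)\ge\eta/2$, we have $k\le2+6(\log R)/\epsilon$. Therefore
$$(1+\eta)(L+2k+1)\le\frac43\Big(9+\frac3\epsilon+\frac{24\log R}\epsilon\Big)\le\kappa .$$
Let $\mathcal A$ be given by Lemmas 3.4 and 3.7. Rounding a positive value up to a mark increases it by a factor of at most $1+\eta$, so $\mathcal A$ satisfies (a).

Apply Lemma 4.2 to obtain $\mathcal C$. This allocation is EF1, and it is $(\epsilon/4)$-MMS because $\eta/(1+\eta)\ge\epsilon/4$. It also satisfies $D(\mathcal X,\mathcal C)\le(1+\eta)D(\mathcal X,\mathcal A)\le\kappa n$. For every $i$, we have $\hat u_i\ge u_i$ and
$$\hat u_i(A_i)\le(1+\eta)u_i(A_i)\le(1+\eta)^2u_i(C_i)\le(1+\epsilon)u_i(C_i).$$
An allocation witnessing that $\mathcal C$ is not $(1+\epsilon)$-PO would thus Pareto dominate $\mathcal A$ with respect to $(\hat u_i)$, contradicting Lemma 3.7. This proves (b).

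Finally, consider a normalized instance with total $1$, and let $\mathcal X$ maximize $W_p$. The bound for $p<0$ follows directly from (b). For $p\in(0,1]$, apply Lemma 4.2 to an equilibrium of the linear bids, which form a bidding scheme for every $L$. By Lemma 3.8, the resulting allocation $\mathcal C'$ has the three properties in (b) and satisfies $\sum_iu_i(C'_i)\ge1/(1+\eta)\ge1/2$. Lemma 3.9, applied to $\mathcal C$ and $\mathcal C'$, gives the stated bound. ∎

## 5 Integer-Valued Instances

We now return to the rules that motivated our question. The *additive welfarist rule* with a strictly increasing function $f:\mathbb R_{\ge0}\to\mathbb R\cup\{-\infty\}$ chooses an allocation maximizing $\sum_if(u_i(A_i))$. We call $f$ *fair* if every allocation chosen by this rule in every positive-admitting integer-valued instance is EF1. The function $\log x$ of MNW is fair, and so is the function of MHW, which equals $\sum_{j=1}^x1/j$ at each integer $x$ [Montanari et al., 2025]. The functions $\log(x+c)$ with $0<c\le1$ are fair as well [Celine, Suksompong, and Yuen, 2026].

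The *utilitarian price* of a rule on a class of instances is the supremum of the ratio between the optimal utilitarian welfare and that of an allocation chosen by the rule. The bounds below do not depend on tie-breaking.

**Theorem 5.1.** *Let $f$ be fair and let $T\ge4$ be an integer. Consider the positive-admitting, integer-valued, normalized instances with total $T$ and any number of agents.*

*(a) If $f(0)$ is finite, the utilitarian price of the rule with $f$ is $\Theta(\sqrt T)$, where the constant in the upper bound depends on $f$.*

*(b) If $f(0)=-\infty$, the utilitarian price of the rule with $f$ is $\Theta(T)$.*

*(c) The utilitarian price of EF1 is at least $\lfloor\sqrt T\rfloor/4$.*

Write $\Delta_j(y)=f((j+1)y)-f(jy)$. Celine, Suksompong, and Yuen [2026, Theorem 4.1] proved that guaranteeing EF1 for positive-admitting integer-valued instances with identical goods is equivalent to
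$$\Delta_j(b)>\Delta_{j+1}(a)\qquad\text{for all integers }j\ge0\text{ and }a,b\ge1. \tag{5}$$
In particular, every fair function satisfies (5) and is therefore concave on the non-negative integers.

**Lemma 5.2.** *Let $f$ be fair, and let $\ell$ and $y$ be positive integers.*

*(i) We have $f(\ell y)-f(y)\ge f(\ell+1)-f(2)$. In particular, $f$ is unbounded above.*

*(ii) If $y\ge2$, then $f(\ell y)-f(y)\le f(3\ell-1)-f(1)$.*

*Proof.* By (5),
$$f(\ell y)-f(y)=\sum_{j=1}^{\ell-1}\Delta_j(y)\ge\sum_{j=1}^{\ell-1}\Delta_{j+1}(1)=f(\ell+1)-f(2).$$
Taking $\ell=2$ shows that each doubling increases $f$ by at least $f(3)-f(2)>0$, so $f$ is unbounded.

For (ii), let $w=\lfloor y/2\rfloor$, so that $2w\le y\le3w$. By (5) again,
$$f(\ell y)-f(y)\le f(3\ell w)-f(2w)=\sum_{j=2}^{3\ell-1}\Delta_j(w)\le\sum_{j=2}^{3\ell-1}\Delta_{j-1}(1)=f(3\ell-1)-f(1).\qquad∎$$

*Proof of Theorem 5.1.* We begin with (c). Let $q=\lfloor\sqrt T\rfloor$, and take $q^2$ agents and $q$ disjoint blocks of $q$ goods. Each of $q$ special agents values only her own block. She values $q-1$ of its goods at $q$ and the last one at $T-q(q-1)\le3q$. The other agents share one utility function, which assigns positive integers summing to $T$ to the $q^2$ goods. This instance is positive-admitting, and its optimal total utility is at least $qT$. As in Proposition 3.10, the special agents hold at most $q$ goods in total in any EF1 allocation. The total utility is then at most $3q^2+T\le4T$.

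For (a), the lower bound follows from (c). For the upper bound, use Lemma 5.2(i) to choose a positive integer $c$ with $f(c+1)>2f(2)-f(0)$. Let $\mathcal A$ be chosen by the rule, and write $U_i=u_i(A_i)$. We claim that
$$u_i(g)\le c\,(U_i+1)\,u_j(g)\qquad\text{for all }i,j\in N\text{ and }g\in A_j. \tag{6}$$
This is clear for $i=j$. Suppose that it fails for some $i\ne j$, and let $a=u_j(g)$ and $y=U_i+1$. If $a=0$, moving $g$ to agent $i$ increases the objective, a contradiction. Otherwise, applying Lemma 5.2(i) twice and then concavity, we obtain
$$\begin{aligned}
f(U_i+u_i(g))-f(U_i)&\ge f(cay)-f(y)\\
&\ge f(ca)-f(2)\\
&\ge f(a)+f(c+1)-2f(2)\\
&>f(a)-f(0)\\
&\ge f(U_j)-f(U_j-a).
\end{aligned}$$
Again, moving $g$ to agent $i$ increases the objective. This proves (6).

Let $\mathcal X$ be any allocation and let $U=\sum_iU_i$. Dividing (6) by $U_i+1$ and summing over all $i$ and $g\in X_i$ gives $\sum_iu_i(X_i)/(U_i+1)\le cU$. The agents with $U_i<\sqrt T$ therefore have total utility at most $(\sqrt T+1)cU$ in $\mathcal X$. Each remaining agent has $u_i(X_i)\le T\le\sqrt T\,U_i$. Hence $\sum_iu_i(X_i)\le(2c+1)\sqrt T\,U$.

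For (b), the rule gives every agent utility at least $1$, so its price is at most $T$. For the lower bound, we use Example 1.1 of Celine, Suksompong, and Yuen [2026] with $T$ agents and $T$ goods. Agent $1$ values $g_1$ at $T$, and each agent $i\ge2$ values $g_{i-1}$ at $T-1$ and $g_i$ at $1$. The only allocation with positive utilities gives $g_i$ to agent $i$ and has total utility $2T-1$. Giving $g_{i-1}$ to agent $i$ for all $i\ge2$ yields total utility at least $(T-1)^2$. ∎

Finiteness at zero helps only when $T$ is small relative to $n^2$. We finish by proving the claim made in Example 1.1, which shows that none of these rules can replace the construction of Section 3.

**Proposition 5.3.** *In Example 1.1, let $\mathcal A$ be an allocation that is either EF1 and fPO, or chosen by the additive welfarist rule with a fair function $f$. Then $\sum_iu_i(A_i)\le5T$. Consequently, on normalized $3$-level instances with $n\ge3$ agents, the utilitarian price of EF1 and fPO is at least $n/10$, and so is the price of every such rule.*

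*Proof.* The instance is positive-admitting and integer-valued, so in both cases $\mathcal A$ is EF1 and PO. Consider a pair such that $b_\ell$ does not hold $z$. By PO, the goods $g_\ell$ and $h_\ell$ are held within the pair. By EF1, each of the two agents holds one of them.

Suppose that $a_\ell$ holds $g_\ell$. By Lemma 5.2(ii) and $x=3n$, every fair $f$ satisfies
$$f(T-x)-f(x)\le f(nx)-f(x)\le f(3n-1)-f(1)<f(x)-f(1).$$
Swapping the two goods thus increases the objective of the rule. Moreover, $\mathcal A$ is not fPO: if $a_\ell$ gives a $1/(n-1)$ fraction of $g_\ell$ to $b_\ell$ in exchange for $h_\ell$, her utility is unchanged, while that of $b_\ell$ rises from $1$ to $x/(n-1)$. In either case we have a contradiction, so both agents in the pair have utility $x$.

These pairs contribute at most $nx=T$ in total. At most four other agents remain, each with utility at most $T$, so $\sum_iu_i(A_i)\le5T$. The allocation described in Example 1.1 has total utility at least $(n-s)T-sx\ge nT/2$. ∎

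## 6 Conclusion

We have shown that the large welfare losses of MNW are not inherent in the combination of EF1 and PO when agents use a bounded number of values. On such normalized instances, the two properties together have the same asymptotic price as EF1 alone for every $p$-mean welfare with $p\le1$. For utilitarian welfare, this cannot be achieved by fPO allocations or by any additive welfarist rule that guarantees EF1. For integer utilities with a fixed total, on the other hand, MHW already has the best possible dependence on that total.

The main open question is whether the dependence on $k$ in Theorem 3.1 can be removed. Our certificate of PO requires an agent's bid to increase after every value that she might hold, so it provides no compression when she has many closely spaced values. Related questions are whether the dependence on the spread in Theorem 4.1 is necessary, and whether EF1 and exact PO are compatible with a constant fraction of the maximin share. It would also be interesting to compute the allocations of Theorem 3.1 in polynomial time.
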